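# Three antithetic paths give volume-independent error for lattice Markov chains with smooth positive rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic simulation, Variance reduction, Tau-leaping, Antithetic sampling, Reaction networks

## Abstract

We construct ensembles of three sample paths of a stochastic reaction network whose average has mean-square error bounded independently of the volume $V$ and the step size. Each path has the correct law, for tau-leaping or for the exact continuous-time chain. Independent paths give an error of order $V$. We work on a fixed time interval in the classical volume scaling, under a polynomial moment bound. The propensities may be nonlinear, but must be smooth and bounded away from zero near the deterministic trajectory.

We also determine what two paths can achieve. Let $n$ be the smaller of $V$ and the number of time steps. For large $n$, the antithetic tau-leaping pair of Maginnis, West and Dullerud has error of order $n$. We give a pair with error $O(\log n)$, and show that no pair has smaller order when the noise satisfies a skewness condition. Under that condition, three is the least number of paths that keeps the error bounded as $n\to\infty$.

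## 1. Introduction

The aim of this paper is to find how much of the Monte Carlo error in the mean of a lattice Markov chain can be removed by correlating a fixed number of sample paths, without changing the law of any one of them. For a reaction network in a volume $V$, an average of independent paths has mean-square error (MSE) of order $V$, measured in particle numbers.

Maginnis, West and Dullerud [1] drive two tau-leaping paths with uniform variates $U$ and $1-U$ at each step. They derive a recursion for the covariance of the paths. For affine propensities satisfying a matrix condition, they deduce that the pair does no worse than two independent paths. Their experiments suggest that, at a fixed step size, the MSE stays bounded in $V$ even for nonlinear systems, but they prove neither a rate nor a nonlinear guarantee.

We treat nonlinear propensities on a fixed time interval. We assume that they are smooth and positive near the deterministic trajectory, and that the chain obeys a polynomial moment bound. These are hypotheses (H1) and (H2) below. Let $K$ be the number of steps, with $K=\infty$ for exact simulation, and put $n=\min\{K,V\}$. We prove the following bounds, with constants independent of $V$ and $K$.

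| Ensemble | MSE at every time is at most | Time-averaged MSE is at least |
|---|---|---|
| Independent paths | $CV$ | $cV-C$ |
| The pair of [1], $K<\infty$ (Theorem 9) | $Cn$ | $cn-C$ |
| Best possible pair (Theorem 8) | $C\log 2n$ | $c\log n-C$, under skewness (H3) |
| **Our triple (Theorem 6)** | $C$ | |

The last row is the main result. For exact simulation with a nonconstant deterministic trajectory, its order cannot be improved by any fixed number of paths. The results concern large volumes, whereas the affine guarantee of [1] holds at every volume.

The construction has two parts. First, we couple three Poisson processes so that their sum has bounded variance. These cannot simply be used as the reaction clocks, because different paths read their clocks at internal times about $\sqrt V$ apart. The second part therefore edits each process as it is read, inserting and deleting points to keep the paths aligned. The edited processes are still exactly Poisson.

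The closest work is [1], its precursor [2], and the continuous-time sequel [3]. The sequel builds antithetic pairs of Poisson processes, computes their covariance for one construction, and studies reaction networks numerically. Beentjes [4] analyses and tunes antithetic Poisson bridges for the unit-rate process. Randomized quasi-Monte Carlo for tau-leaping [5,6] addresses the decay of the error in the number of paths.

Kurtz's Gaussian approximation [7], based on [8], has error $O(\log V)$ uniformly in time. Reflecting the Gaussian process thus yields exact pairs whose average has squared error $O(\log^2V)$ with high probability. To our knowledge, no MSE bound uniform in both $V$ and $K$ was available.

Several ideas are borrowed:

- That three asymmetric variables can have a constant sum is familiar from complete mixability [9,10]. Antithetic coupling of more than two chains appears in [11].
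- Pairing points and splitting each pair at random is a standard device of discrepancy theory [12].
- Our two-path inputs use dyadic quantile coupling, as in [3,4,8].
- The two-path lower bound sums Haar coefficients over scales, following Roth [13]. The obstruction at each scale is skewness, as in [14].

Section 2 gives the setting and Section 3 the algorithms. Section 4 contains the results and their proofs, and Section 5 checks the hypotheses for two systems from [1].

## 2. Motivation and definitions

An *ensemble* is a family $X^{(1)},\dots,X^{(M)}$ of processes on one probability space, each with the law of a given chain $X$. Any dependence between them is allowed. The estimator
$$\Psi(t)=\frac1M\sum_{r=1}^M X^{(r)}(t)$$
is unbiased for $\mathbb E X(t)$, so its MSE is $\operatorname{tr}\operatorname{Var}\Psi(t)$. We seek ensembles whose sum is nearly deterministic.

### 2.1. Lattice Markov chains

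Fix $T>0$ and nonzero jump vectors $\nu^1,\dots,\nu^I\in\mathbb Z^D$. Two cases are treated together.

- For tau-leaping, $\tau=T/K$, $\mathbb T=\{0,\tau,\dots,T\}$ and $\underline s=\tau\lfloor s/\tau\rfloor$.
- For exact simulation, $\tau=0$, $K=\infty$, $\mathbb T=[0,T]$ and $\underline s=s$.

Let $A^i(t,z)\ge0$ be propensities, continuous in $t$, and let $Y^i$ be independent unit-rate Poisson processes. Starting from a deterministic state, the chain is
$$X(t)=X(0)+\sum_i Y^i(\Lambda^i(t))\,\nu^i,\qquad \Lambda^i(t)=\int_0^tA^i(\underline s,X(\underline s))\,ds. \tag{1}$$
For $\tau>0$, this is the usual representation [15] of the chain in [1]. For $\tau=0$, we assume that there is no explosion.

We write $\widetilde Y(u)=Y(u)-u$ for a centered unit-rate Poisson process. The quantile function of a law $\mu$ is $Q[\mu]$, and $Q_\alpha$ is that of the gamma law with shape $\alpha$ and scale one.

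### 2.2. Volume scaling

Let $V\ge1$, and let $a^i(t,y)$ be the macroscopic rates, continuous in $t$. The deterministic trajectory and its clocks are given by
$$Vx(t)=X(0)+\sum_i\ell^i(t)\nu^i,\qquad \ell^i(t)=V\int_0^ta^i(\underline s,x(\underline s))\,ds .$$
Fix $C_0\ge1$, and call $\{(t,y):t\in\mathbb T,\ |y-x(t)|\le1/C_0\}$ the *tube*. Our hypotheses are as follows.

**(H1)** In the tube, $1/C_0\le a^i\le C_0$, and $a^i$ is $C^2$ in $y$ with first and second derivatives bounded by $C_0$. Moreover, $|A^i(t,Vy)-Va^i(t,y)|\le C_0$ there whenever $Vy\in\mathbb Z^D$.

**(H2)** For all $t\in\mathbb T$, $\ \mathbb E|X(t)-Vx(t)|^4\le C_0V^{C_0}$.

Mass-action kinetics satisfies (H1) when $x$ stays in a fixed compact subset of the open positive orthant. For bounded $x$, (H2) holds if $A^i(t,z)=O(V+|z|)$. It also holds at fixed $\tau>0$ for polynomially bounded propensities. If the tube lies in the open orthant, negative coordinates may be reset to zero as in [1], since the estimates use only (H2) after the path leaves the tube.

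The following skewness condition is needed only for the lower bound on arbitrary pairs.

**(H3)** There are a unit vector $\theta$ and a subinterval of $[0,T]$ of length $1/C_0$ on which
$$\sum_i a^i(\underline s,x(\underline s))\,(\theta\cdot\nu^i)^3\ge1/C_0 .$$

If a species changes only by $0$ or $\pm1$ and $\theta$ is its coordinate vector, this sum is the drift of that species. So (H3) holds if that drift has one sign and stays away from zero on an interval.

Constants $c,C>0$ depend only on $C_0$, $T$, $M$ and the jump vectors. Constants $C_p$ may also depend on $p$.

## 3. Constructing balanced sample paths

The first algorithm produces $M\ge3$ Poisson processes whose sum is nearly linear on $[0,L]$. We regard the index $r$ as a color.

> **Algorithm 1.** Balanced Poisson inputs on $[0,L]$, where $L\ge1$ is a power of two.
>
> 1. Put $N=L^2$. Assign $N$ labeled points of each color to the interval $(0,N]$.
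> 2. Split every dyadic interval recursively, as follows. Suppose it holds $m$ points and its most frequent color occurs $m_*$ times. List the points by color and put $o=\max\{\lceil m/2\rceil,m_*\}$. Pair point $l$ with point $l+o$ for $1\le l\le m-o$. For each pair, a fair coin sends one member to each half. Each unpaired point chooses a half by its own fair coin. All coins are independent.
> 3. Place each point at the limit of its nested intervals. Keep the points in $(0,L]$, and let $B_r$ be the number of color $r$.
> 4. Given $B_r$, draw $N_r$ from the quantile coupling of $\operatorname{Bin}(N,1/L)$ and $\operatorname{Pois}(L)$, using fresh randomness. Add $N_r-B_r$ independent uniform points of color $r$ in $(0,L]$, or delete $B_r-N_r$ uniformly chosen ones.
> 5. Extend each color beyond $L$ by an independent Poisson process. Return the counting processes $P^{(1)},\dots,P^{(M)}$.

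The pairs in step 2 are disjoint because $o\ge m/2$. The members of a pair have different colors because $o\ge m_*$.

The second algorithm turns independent Poisson inputs $P^1,\dots,P^I$ into one path of (1). It builds $Y^i$ in blocks so that $\widetilde Y^i(\Lambda^i(t))$ stays close to $\widetilde P^i(\ell^i(t))$. Each channel stores the length $F$ of output built, the length $\bar F$ of input used, and the net number $d$ of points inserted.

> **Algorithm 2.** A path that tracks its inputs.
>
> Put $g=\lceil\sqrt V\rceil$, and set $F=\bar F=d=0$ in each channel. Run (1) forward. At time $t\in\mathbb T$, while a channel $i$ has $\Lambda^i(t)\ge F$, append a block to it, taking channels in a fixed order:
>
> 1. Put $G=\max\{g,\lfloor(\Lambda^i(t)-F)/4\rfloor\}$.
> 2. Let $\delta$ be the integer in $[-G/2,G/2]$ nearest to $\lfloor\Lambda^i(t)-\ell^i(t)\rfloor-d$.
> 3. Read the next $G$ points of $P^i$. Write the last as $\bar F+\bar\Gamma$ and the others as $\bar F+s\bar\Gamma$, with relative positions $s\in(0,1)$.
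> 4. Add $\delta$ independent uniform relative positions, or delete $-\delta$ uniformly chosen ones. Put $\Gamma=Q_{G+\delta}(Q_G^{-1}(\bar\Gamma))$.
> 5. Give $Y^i$ a point at $F+s\Gamma$ for each resulting position $s$, and one at $F+\Gamma$. Increase $(F,\bar F,d)$ by $(\Gamma,\bar\Gamma,\delta)$.

The *balanced ensemble* combines the two algorithms. Let $L$ be the least power of two with $L\ge\max\{1,\ell^1(T),\dots,\ell^I(T)\}$. Run Algorithm 1 independently for each channel $i$, obtaining $P^{i,(1)},\dots,P^{i,(M)}$. Then generate $X^{(r)}$ by Algorithm 2 from $(P^{i,(r)})_{i\le I}$.

### 3.1. Implementation

The method needs one deterministic solve and access to the clocks $\Lambda^i$. It uses no derivatives of the rates, and the paths interact only through their inputs.

The dyadic tree can be generated on demand. Splitting a node takes $O(M)$ binomial variates, and a point that is alone in its interval can be placed uniformly at once. Two points in the same interval separate with probability at least $1/2$ at each level, so the depth is $O(\log V)$ with high probability.

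Finding the end of a block takes one descent of the tree. Its interior is needed only if it contains a value $\Lambda^i(t)$ with $t\in\mathbb T$. The choice of $G$ shrinks a large gap $\Lambda^i(t)-F$ geometrically, so with high probability a leap creates $O(\log V)$ blocks per channel. Tau-leaping therefore need not enumerate individual reactions. The theorems below do not depend on these remarks.

### 3.2. Error quantification

For a random function $f$ on $\mathbb T$, put
$$\|f\|_{\max}^2=\sup_{t\in\mathbb T}\mathbb E|f(t)|^2,\qquad \|f\|_{\rm av}^2=\operatorname*{avg}_{t\in\mathbb T}\mathbb E|f(t)|^2 ,$$
where the average is uniform. Define
$$\mathrm{MSE}_{\max}=\|\Psi-\mathbb E\Psi\|_{\max}^2,\qquad \mathrm{MSE}_{\rm av}=\|\Psi-\mathbb E\Psi\|_{\rm av}^2 .$$
The pathwise MSE of [1] is $(K+1)\,\mathrm{MSE}_{\rm av}$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

## 4. Analytical results for antithetic ensembles

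Hypotheses (H1) and (H2) are in force throughout this section. In proving estimates we may take $V$ large, since bounded $V$ is covered by (H2) and a change of constants.

We first reduce the error of an ensemble to that of its driving noise. Put $J(t)=\sum_i\nu^i\nabla a^i(t,x(t))^\top$, and let $\mathcal Gw$ be the solution $f$ of
$$f(t)=w(t)+\int_0^tJ(\underline s)f(\underline s)\,ds .$$
Gronwall's inequality and the Cauchy–Schwarz inequality give, respectively,
$$\|\mathcal Gw\|_{\max}\le C\|w\|_{\max},\qquad \|w\|_{\rm av}\le C\|\mathcal Gw\|_{\rm av}. \tag{2}$$

Define $\hat A^i(t,z)=A^i(t,z)$ when $(t,z/V)$ is in the tube, and $\hat A^i(t,z)=Va^i(t,x(t))$ otherwise. Write $\xi=z-Vx(t)$, and evaluate $a^i$ and $\nabla a^i$ at $(t,x(t))$. Then, for all $z$,
$$cV\le\hat A^i\le CV,\qquad |\hat A^i-Va^i|\le C(1+|\xi|),\qquad |\hat A^i-Va^i-\nabla a^i\cdot\xi|\le C\Big(1+\frac{|\xi|^2}V\Big). \tag{3}$$
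Inside the tube this follows from Taylor's theorem. Outside it, use $|\xi|>V/C_0$.

Let $\hat X$ be the *localized chain*, defined by (1) with propensities $\hat A^i$, and let $\hat\Lambda^i$ be its clocks. Set
$$W(t)=\sum_i\widetilde Y^i(\hat\Lambda^i(t))\,\nu^i,\qquad R=1+V^{-1/2}\sup_{t\in\mathbb T}|\hat X(t)-Vx(t)| .$$

**Lemma 1.** *For every $p\ge2$, $\mathbb ER^p\le C_p$. If $X$ and $\hat X$ coincide on the event that $\hat X/V$ stays in the tube, then $\|X-Vx-\mathcal GW\|_{\max}\le C$.*

**Proof.** Since $\hat\Lambda^i(T)\le CV$, Doob's inequality gives $\|\sup_t|W(t)|\|_p\le C_p\sqrt V$. We have
$$\hat X-Vx=W+\sum_i(\hat\Lambda^i-\ell^i)\nu^i .$$
The second bound in (3) and Gronwall's inequality give $\sup|\hat X-Vx|\le C(1+\sup|W|)$. This proves the moment bound.

By the third bound in (3), $\hat X-Vx=\mathcal G(W+\rho)$ with $\sup|\rho|\le CR^2$. Hence $\|\hat X-Vx-\mathcal GW\|_{\max}\le C$.

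Leaving the tube forces $R>\sqrt V/C_0$, which has probability at most $C_pV^{-p}$ for every $p$. Cauchy–Schwarz and (H2) then give $\|X-\hat X\|_{\max}\le C$. □

**Lemma 2.** *Suppose an ensemble and centered processes $W^{(r)}$ satisfy $\|X^{(r)}-Vx-\mathcal GW^{(r)}\|_{\max}\le C$ for each $r$. With $S=\sum_rW^{(r)}$,*
$$c\|S\|_{\rm av}^2-C\le\mathrm{MSE}_{\rm av}\le\mathrm{MSE}_{\max}\le C\|S\|_{\max}^2+C .$$

**Proof.** Averaging and centering give $\|\Psi-\mathbb E\Psi-M^{-1}\mathcal GS\|_{\max}\le C$. Now apply (2). □

Next we bound the error made by changing the number of points in a block. The argument is the usual control of a transport velocity by a Poincaré inequality (compare [16]). We use Bobkov's theorem [17]: a log-concave law on $\mathbb R$ with variance $\sigma^2$ satisfies $\operatorname{Var}\Phi\le12\sigma^2\,\mathbb E(\Phi')^2$ for smooth $\Phi$.

**Lemma 3.** *For $3\le\alpha\le\beta$ and $U$ uniform on $(0,1)$,*
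$$\mathbb E\big(Q_\beta(U)-Q_\alpha(U)-(\beta-\alpha)\big)^2\le54\,(\beta-\alpha)^2/\alpha .$$

**Proof.** Let $p$ be the gamma density with shape $\alpha$, and let $\psi$ be the digamma function. Then
$$\partial_\alpha p(z)=(\log z-\psi(\alpha))p(z),\qquad p'(z)=\Big(\frac{\alpha-1}z-1\Big)p(z).$$
Differentiating $\int_0^{Q_\alpha(u)}p=u$ gives $\partial_\alpha Q_\alpha(u)-1=w(Q_\alpha(u))$, where
$$w(y)p(y)=-\int_0^yfp,\qquad f(z)=\log z-\psi(\alpha)+\frac{\alpha-1}z-1 .$$

Under $p$, the function $f$ has mean zero. The variances of $\log z$ and $(\alpha-1)/z$ are $\psi'(\alpha)$ and $1/(\alpha-2)$, and their covariance is $-1/(\alpha-1)$. Since $\psi'(\alpha)\le1/(\alpha-1)$,
$$\int f^2p\le\frac1{(\alpha-1)(\alpha-2)} .$$

Take $\phi\in C_c^\infty(0,\infty)$ with primitive $\Phi$. Integration by parts and Bobkov's inequality give
$$\int\phi\,wp=\int\Phi fp\le\sqrt{12\alpha}\,\|\phi\|_{L^2(p)}\|f\|_{L^2(p)} .$$
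By duality,
$$\|\partial_\alpha Q_\alpha(U)-1\|_2^2=\int w^2p\le\frac{12\alpha}{(\alpha-1)(\alpha-2)}\le\frac{54}\alpha .$$
Integrate over the shape parameter and apply Minkowski's inequality. □

We can now show that the output of Algorithm 2 is an affine function of its inputs, up to a bounded error.

**Theorem 4.** *Assume (H1) and (H2), and let $P^1,\dots,P^I$ be independent unit-rate Poisson processes. The output $X$ of Algorithm 2 has exactly the law of (1), and*
$$\|X-Vx-\mathcal G\bar W\|_{\max}\le C,\qquad\text{where }\ \bar W(t)=\sum_i\widetilde P^i(\ell^i(t))\,\nu^i .$$

**Proof.** *The law.* Order the blocks of all channels by creation. The channel of the next block and its integers $G,\delta$ are functions of the earlier output blocks. Given everything read or drawn so far, the unread input spacings are independent standard exponentials.

Thus $\bar\Gamma$ is gamma with shape $G$, and it is independent of the relative positions, which form a uniform sample of size $G-1$. After step 4, $\Gamma$ is gamma with shape $G+\delta$ and is independent of a uniform sample of size $G+\delta-1$. The new spacings are therefore $G+\delta$ independent standard exponentials, conditionally on the past.

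The output blocks consequently have the same joint law as if the same rule had read them from independent Poisson processes. In that case the procedure simply solves (1).

*Localization.* Running the algorithm with $\hat A^i$ and the same randomness gives the same path as long as it stays in the tube. By Lemma 1 and (2), it suffices to prove, for the localized chain and one channel, that
$$\mathbb E\big|\widetilde Y(\Lambda(t))-\widetilde P(\ell(t))\big|^2\le C\qquad(t\in\mathbb T). \tag{4}$$
Here and below we drop the hat and the channel index. Put $\Delta=\Lambda-\ell$. By (3), $\Lambda(T)\le C_1V$, $\Lambda'\ge cV$ and $|\Delta'|\le CR\sqrt V$. Hence
$$|\Delta(t)-\Delta(t')|\le CR\,|\Lambda(t)-\Lambda(t')|/\sqrt V. \tag{5}$$

Number the blocks of the channel by $b=0,1,\dots$. Let $F_b,\bar F_b,d_b$ be the stored values before block $b$. Let $t_b$ be its creation time, and put $q_b=\Lambda(t_b)$. Set $t_{-1}=q_{-1}=0$ and $b_*=\lfloor4C_1V/g\rfloor+1$.

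Let $\Omega_0$ be the event that $R\le V^{1/4}$ and that every created block with $b<b_*$ satisfies
$$G_b/4\le\Gamma_b\le2G_b .$$
The conditional shape of $\Gamma_b$ lies in $[G_b/2,3G_b/2]$. Chernoff's bound and Lemma 1 therefore give, for every $p$,
$$\mathbb P(\Omega_0^c)\le2b_*e^{-cg}+\mathbb P(R>V^{1/4})\le C_pV^{-p}. \tag{6}$$
On $\Omega_0$ at most $b_*$ blocks are created, since that many have total length greater than $C_1V$.

*The number of edits.* Work on $\Omega_0$. If $G_b>g$, then $\Gamma_b\le(q_b-F_b)/2$. If $G_b=g$, then $\Gamma_b\le2g$. Since $F_b\le q_b$, it follows that
$$F_{b+1}\le q_b+2g,\qquad\text{and}\qquad F_{b+1}<q_b\ \text{ if }G_b>g. \tag{7}$$
Also $q_b-F_b<4(G_b+1)\le8G_b$. Thus $0\le q_b-q_{b-1}\le10G_b$. By (5) and $G_b\ge\sqrt V$,
$$\big|\lfloor\Delta(t_b)\rfloor-\lfloor\Delta(t_{b-1})\rfloor\big|\le CRG_b/\sqrt V\le G_b/2$$
for large $V$. By induction, the restriction to $[-G/2,G/2]$ in step 2 never takes effect, and
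$$d_{b+1}=\lfloor\Delta(t_b)\rfloor,\qquad|\delta_b|\le CRG_b/\sqrt V. \tag{8}$$
By (7), $\sum_bG_b\le4\sum_b\Gamma_b\le4(C_1V+2g)$. Consequently
$$\sum_b\delta_b^2/G_b\le CR^2\qquad\text{on }\Omega_0. \tag{9}$$

*The accumulated error in length.* We now work on the whole probability space. Put $e_b=\Gamma_b-\bar\Gamma_b-\delta_b$, with all terms taken as zero for blocks that are never created. Given the history before block $b$, the variable $e_b$ has mean zero. By Lemma 3, its conditional variance is at most $C\delta_b^2/G_b$.

Hence $\Xi_b=\sum_{k<b}e_k$ is a martingale, and $\Xi_b=F_b-\bar F_b-d_b$ whenever the right side is defined. Let $\Xi^*=\max_{b\le b_*}|\Xi_b|$. We always have $\delta_b^2/G_b\le G_b\le CV$. Doob's inequality, (6) and (9) give
$$\mathbb E(\Xi^*)^2\le C\,\mathbb ER^2+Cb_*V\,\mathbb P(\Omega_0^c)\le C. \tag{10}$$

*Comparison at a fixed time.* Fix $t\in\mathbb T$ and work on $\Omega_0$. Put $u=\Lambda(t)$, and take the block with $F_b\le u<F_{b+1}$. It was created no later than $t$, so $q_b\le u<F_{b+1}$. By (7), $G_b=g$ and $u-q_b\le2g$. Then (5) and (8) give
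$$|\delta_b|+|\Delta(t)-d_b|\le CR .$$

Write $u=F_b+s\Gamma_b$, and put $\bar u=\bar F_b+s\bar\Gamma_b$. By construction,
$$|Y(u)-P(\bar u)-d_b|\le|\delta_b|,\qquad u-\bar u-d_b=(1-s)\Xi_b+s\Xi_{b+1}+s\delta_b .$$
Since $\bar u-\ell(t)=(\Delta(t)-d_b)-(u-\bar u-d_b)$, we obtain
$$|\widetilde Y(u)-\widetilde P(\bar u)|+|\bar u-\ell(t)|\le CR+2\Xi^*. \tag{11}$$

The point $\bar u$ depends on $P$, so we compare it with $\ell(t)$ by a pathwise bound. Define
$$\Theta=\sup_{v\ge0}\Big(|\widetilde P(v)-\widetilde P(\ell(t))|-|v-\ell(t)|\Big).$$
For a unit-rate Poisson process $\Pi$, we have $|\widetilde\Pi(v)|-v\le\max\{\Pi(v)-2v,0\}$. Moreover, $\exp(\Pi(v)-2v)$ is a supermartingale, because $e-1<2$. Apply its maximal inequality forward and backward from the deterministic point $\ell(t)$. This gives $\mathbb P(\Theta>y)\le2e^{-y}$ for $y>0$.

By (11), the difference in (4) is at most $CR+2\Xi^*+\Theta$ on $\Omega_0$, and this has bounded second moment. The fourth moment of the difference is at most $CV^2$. By (6) and Cauchy–Schwarz, $\Omega_0^c$ therefore contributes at most $C$. This proves (4). □

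It remains to control the sum of the inputs. This is the only step that needs at least three paths.

**Lemma 5.** *For $M\ge3$, each output of Algorithm 1 is a unit-rate Poisson process, and*
$$\sup_{0\le s\le L}\mathbb E\Big(\sum_{r=1}^M\widetilde P^{(r)}(s)\Big)^2\le C,$$
*where $C$ depends only on $M$.*

**Proof.** No coin is shared by two points of the same color. The points of one color therefore have independent fair binary digits, so they are independent and uniform on $(0,N]$. In particular, $B_r\sim\operatorname{Bin}(N,1/L)$. Step 4 leaves a $\operatorname{Pois}(L)$ number of independent uniform points in $(0,L]$, which proves the first claim.

Put $p=1/L$. Couple $\pi\sim\operatorname{Pois}(p)$ with a Bernoulli variable $\chi$ of mean $p$, so that $\chi=1$ whenever $\pi\ge1$. Then $\mathbb E(\pi-\chi)^2=p^2$. Sum $N$ independent copies. Since quantile coupling minimizes the mean-square difference,
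$$\mathbb E(N_r-B_r)^2\le Np^2=1 .$$
Step 4 thus changes the sum at any $s$ by at most $M$ in $L^2$.

It now suffices to bound the second moment of
$$f(s)=\#\{\text{original points in }(0,s]\}-Ms .$$
Note that $f(0)=f(N)=0$. Fix $s>0$. For each integer $j\le\log_2N$, let $\mathcal I_j$ be the dyadic interval of length $2^j$ containing $s$. Let $m_j$ be its number of points and $k_j$ its number of unpaired points.

Let $\varepsilon_j$ be half the difference between the counts in the left and right halves of $\mathcal I_j$. Given the coarser levels, $2\varepsilon_j$ is a sum of $k_j$ independent signs. Refining the linear interpolant of $f$ from mesh $2^j$ to mesh $2^{j-1}$ changes its value at $s$ by $w_j\varepsilon_j$, where $w_j\in[0,1]$ is deterministic. These changes are orthogonal, and the interpolants converge almost surely to $f(s)$. By Fatou's lemma,
$$\mathbb Ef(s)^2\le\frac14\sum_j\mathbb Ek_j. \tag{12}$$

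For $j\le0$, we have $\mathbb Ek_j\le\mathbb Em_j=M2^j$.

For $j\ge1$, call $\mathcal I_j$ *regular* if every color count in it lies in $[\frac23 2^j,\frac43 2^j]$. Because $M\ge3$, no color has a strict majority in a regular interval. If its total count is even, all its points are therefore paired.

Suppose that $\mathcal I_l$ is regular for all $l\ge j$. Downward induction from the root shows that $m_l=M2^l$ and $k_l=0$ for all these $l$. Each color count in $\mathcal I_l$ is binomial with mean $2^l$, so Chernoff's bound gives
$$\mathbb P(k_j\ne0)\le2M\sum_{l\ge j}e^{-2^l/27}\le Ce^{-2^j/27}.$$
Hence
$$\mathbb Ek_j\le\|m_j\|_2\,\mathbb P(k_j\ne0)^{1/2}\le C2^je^{-2^j/54}.$$
The series in (12) is thus bounded independently of $s$ and $L$. □

Combining these results gives the main theorem.

**Theorem 6.** *Assume (H1) and (H2), and fix $M\ge3$. For tau-leaping and for exact simulation, every path of the balanced ensemble has the law of (1), and*
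$$\mathrm{MSE}_{\max}\le C,$$
*with $C$ independent of $V$ and $\tau$.*

*Conversely, suppose that $\tau=0$ and $|x(t)-x(0)|\ge1/C_0$ for some $t$. Then, for large $V$, every ensemble of $M$ paths has $\mathrm{MSE}_{\max}\ge1/(4M^2)$.*

**Proof.** For each $r$, the inputs $(P^{i,(r)})_{i\le I}$ are independent Poisson processes. Theorem 4 gives the correct laws and verifies the hypothesis of Lemma 2, with
$$S(t)=\sum_i\nu^i\sum_r\widetilde P^{i,(r)}(\ell^i(t)). \tag{13}$$
The points $\ell^i(t)\le L$ are deterministic. Lemma 5 therefore gives $\|S\|_{\max}\le C$, and the upper bound follows.

For the converse, Theorem 4 gives $|\mathbb EX(t)-Vx(t)|\le C$. The mean is continuous in $t$, by stochastic continuity and the uniform integrability in (H2). For large $V$, some coordinate of $M\,\mathbb EX(t)$ varies by more than one, so it lies in $\mathbb Z+\frac12$ at some time. At that time the same coordinate of $\sum_rX^{(r)}$ is an integer, and hence has variance at least $1/4$. □

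We turn to pairs. We use Rio's theorem [18]: for independent centered variables $\zeta_j$ with total variance $\sigma^2>0$, the squared quadratic Wasserstein distance from $\sum_j\zeta_j$ to $N(0,\sigma^2)$ is at most $C\sigma^{-2}\sum_j\mathbb E\zeta_j^4$, with $C$ universal.

**Lemma 7.** *(a) Let $\mu_1,\mu_2$ be binomial or Poisson laws with standard deviations $\sigma_1,\sigma_2$, and let $U$ be uniform. Then*
$$\operatorname{Var}\big(Q[\mu_1](U)+Q[\mu_2](1-U)\big)\le C+2(\sigma_1-\sigma_2)^2 .$$
*(b) Any two random variables $Z_1,Z_2\in L^4$ satisfy*
$$|\mathbb EZ_1^3+\mathbb EZ_2^3|\le\tfrac32\,\|Z_1+Z_2\|_2\,\big(\|Z_1\|_4^2+\|Z_2\|_4^2\big).$$

**Proof.** A centered Bernoulli variable has fourth moment at most its variance. By Rio's theorem, a centered binomial quantile is therefore within $C$ in $L^2$ of $\sigma Q[N(0,1)](U)$. The Poisson case follows by taking a limit. The normal quantile changes sign under $U\mapsto1-U$, which proves (a).

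For (b), use $|z_1^3+z_2^3|\le\frac32|z_1+z_2|(z_1^2+z_2^2)$ and Cauchy–Schwarz. □

**Theorem 8.** *Assume (H1) and (H2), and put $n=\min\{K,V\}$. There is a pair with $\mathrm{MSE}_{\max}\le C\log2n$. If (H3) also holds, then every pair has*
$$\mathrm{MSE}_{\rm av}\ge c\log n-C .$$

**Proof.** *Upper bound.* Treat the channels independently. In channel $i$, choose knots $0=s_0<\dots<s_m$ as follows. If $K\le V$, take $s_k=\ell^i(k\tau)$ and $m=K$. Otherwise take $s_k=k$ and $m=\lceil\ell^i(T)\rceil$. In both cases $m\le Cn$.

Draw two $\operatorname{Pois}(s_m)$ totals from $U$ and $1-U$. Then bisect the set of knot indices recursively. Suppose an interval has counts $N_1,N_2$, and its left part is a fraction $p$ of its length. Draw the left counts $B_r\sim\operatorname{Bin}(N_r,p)$ from a fresh antithetic pair of uniforms. Place points uniformly between consecutive knots, and extend independently beyond $s_m$. Each resulting process is Poisson.

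The split error $\varepsilon=B_1+B_2-p(N_1+N_2)$ has conditional mean zero. Both $N_r$ are Poisson with the same mean $\lambda$, and $\mathbb E(\sqrt{N_r}-\sqrt\lambda)^2\le1$. Lemma 7(a) thus gives $\mathbb E\varepsilon^2\le C$. The same bound holds for the centered sum of the totals.

At a knot, $\widetilde P^{(1)}+\widetilde P^{(2)}$ is a combination of the centered total and at most $\lceil\log_2m\rceil$ split errors. These terms are orthogonal and have deterministic weights in $[0,1]$. The second moment is therefore at most $C\log2m$. Passing from an integer knot to a point within distance one adds at most $2$ in $L^2$. Feed these inputs to Algorithm 2, and apply Theorem 4 and Lemma 2.

*Lower bound.* Take any pair. For each $r$, draw inputs $(P^{i,(r)})_{i\le I}$ from their conditional law, in Theorem 4, given the output $X^{(r)}$. Lemma 2 then applies with $S$ as in (13). Put $w^{(r)}=\theta\cdot\bar W^{(r)}$ and $f=w^{(1)}+w^{(2)}=\theta\cdot S$. We may assume that $n$ is large.

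Let $h_0=1/V$ if $\tau=0$. Otherwise, let $h_0$ be the least multiple of $\tau$ that is at least $1/V$. Then $h_0\le(T+1)/n$. The interval in (H3) contains an interval $\mathcal J$ with left endpoint in $\mathbb T$ and length $2^mh_0\ge1/(4C_0)$, for an integer $m\ge\log_2n-C$.

Consider a dyadic subinterval $[\alpha,\alpha+2h)$ of $\mathcal J$ with $h\ge h_0$. Define
$$\mathcal Dw=\frac1h\int_\alpha^{\alpha+h}\big(w(\underline s+h)-w(\underline s)\big)\,ds=\int\gamma\,dw,$$
where
$$\gamma(v)=h^{-1}\big|\{s\in[\alpha,\alpha+h):\underline s<v\le\underline s+h\}\big| .$$
The function $\gamma$ takes values in $[0,1]$, vanishes outside $(\alpha,\alpha+2h]$, and has integral $h$. Jensen's inequality gives $\int\gamma^3\ge h/4$.

The variable $\mathcal Dw^{(r)}$ is a centered Poisson integral. For $k\ge2$, its $k$th cumulant is
$$V\int\gamma(v)^k\sum_ia^i(\underline v,x(\underline v))\,(\theta\cdot\nu^i)^k\,dv .$$
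By (H3), its third moment is at least $cVh$. Since $Vh\ge1$, its fourth moment is at most $C(Vh)^2$. Lemma 7(b) now gives $\mathbb E(\mathcal Df)^2\ge c$, whatever the dependence between the paths.

Since $\underline{s+h}=\underline s+h$, the normalized Haar coefficient of $s\mapsto f(\underline s)$ on this subinterval is $\sqrt{h/2}\,\mathcal Df$. There are $m$ scales, with $|\mathcal J|/(2h)$ subintervals at scale $h$. Bessel's inequality yields
$$2T\|S\|_{\rm av}^2\ge\int_{\mathcal J}\mathbb Ef(\underline s)^2\,ds\ge c\,m\,|\mathcal J|\ge c\log n-C .$$
Lemma 2 completes the proof. □

The same tools determine the error of the scheme in [1]. At each step and in each channel, that scheme draws the counts
$$Q[\operatorname{Pois}(\lambda_1)](U)\quad\text{and}\quad Q[\operatorname{Pois}(\lambda_2)](1-U),$$
where $\lambda_r=\tau A^i(t,X^{(r)}(t))$ and $U$ is a fresh uniform variate.

**Theorem 9.** *Assume (H1), (H2) and $\tau>0$. The pair of [1] satisfies*
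$$cn-C\le\mathrm{MSE}_{\rm av}\le\mathrm{MSE}_{\max}\le Cn .$$

**Proof.** Run the localized pair with the same uniforms, and apply Lemmas 1 and 2. Let $\zeta^i_l$ be the conditionally centered sum of its two counts in channel $i$ at step $l$. These variables are martingale differences in $l$ and are conditionally independent in $i$. Hence
$$\mathbb E|S(k\tau)|^2=\sum_i|\nu^i|^2\sum_{l<k}\mathbb E(\zeta^i_l)^2. \tag{14}$$

By (3) and Lemma 1, the localized parameters satisfy $cV\tau\le\lambda_r\le CV\tau$ and $\mathbb E(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2\le C\tau$. The conditional variance of $\zeta^i_l$ is always at most $2(\lambda_1+\lambda_2)$. Together with Lemma 7(a), this gives $\mathbb E(\zeta^i_l)^2\le C\min\{1,V\tau\}$.

A centered $\operatorname{Pois}(\lambda)$ variable has third moment $\lambda$ and fourth moment $\lambda+3\lambda^2$. Applying Lemma 7(b) conditionally gives $\mathbb E(\zeta^i_l)^2\ge c\min\{1,V\tau\}$.

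Finally, $K\min\{1,V\tau\}=\min\{K,VT\}$. By (14), both $\|S\|_{\rm av}^2$ and $\|S\|_{\max}^2$ lie between $cn$ and $Cn$. □

**Corollary 10.** *Assume (H1) and (H2), and let $V$ be large. The ratio of $\mathrm{MSE}_{\rm av}$ to that of the same number of independent paths is at most $C/V$ for the balanced ensemble. For the pair of [1], it is at most $C/(V\tau)$. In particular, that pair beats independent sampling for nonlinear rates once $V\tau$ is large enough.*

**Proof.** The martingale in Lemma 1 satisfies $\mathbb E|W(t)|^2=\sum_i|\nu^i|^2\,\mathbb E\hat\Lambda^i(t)$, which lies between $cVt$ and $CVt$. For independent paths, Lemma 2 therefore gives
$$cV-C\le\mathrm{MSE}_{\rm av}\le\mathrm{MSE}_{\max}\le CV .$$
Now apply Theorems 6 and 9. □

We add a remark on the affine case, with propensity gradients $\kappa^i$. The covariance operator in [1, Corollary 1] factors as $\mathcal L(\Sigma)=B\Sigma B^\top$, where $B=\mathrm{Id}+\tau\sum_i\nu^i\kappa^{i\top}$. It preserves negative semidefiniteness, so the matrix condition in [1, Corollary 2] always holds.

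## 5. Example systems

We check the hypotheses for two systems from [1]. Propensities are replaced by their positive parts where necessary. No numerical experiments are reported, and the constants above have not been optimized.

### 5.1. Affine gene expression

The jumps are $e_1,-e_1,e_2,-e_2$, with macroscopic rates
$$0.01,\qquad0.03\,y_1,\qquad0.06\,y_1,\qquad0.0066\,y_2 .$$
Take $x(0)=(1,\frac12)$, $T=100$ and $0\le\tau\le1$. Then $x_1$ decreases toward $1/3$, and $x_2$ stays bounded above and away from zero. This gives (H1), and linear growth gives (H2).

With $\theta=-e_1$, the sum in (H3) is $0.03(x_1-1/3)$, which is bounded away from zero on $[0,T]$. All three hypotheses thus hold uniformly in $\tau$.

### 5.2. Nonlinear coagulation

The jumps are $(1,0)$ and $(-1,1)$, with rates
$$a^1=1,\qquad a^2(y)=5\cdot10^{-4}\,y_1\,(y_2^{1/3}+1)^3(y_2^{1/3}-1).$$
Take $x(0)=(100,10)$, $T=10$, and either $\tau=0.1$ or $\tau=0$. Then $x_1+x_2=110+t$ and $10\le x_2\le120$. It follows that $a^2(x)\le0.432\,x_1$ and $x_1(t)\ge100e^{-t/2}$, which gives (H1).

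For $\tau=0.1$, polynomial growth gives (H2). For $\tau=0$, the total mass is $110V$ plus a Poisson variable of mean at most $10V$, which again gives (H2). With $\theta=e_2$, the sum in (H3) is $a^2(x)$, and this is bounded away from zero.

For exact simulation of either system at large $V$, the best pair therefore has MSE of order $\log V$, while the balanced triple has bounded MSE. At the fixed step sizes used in [1], Theorem 9 proves the boundedness in $V$ observed there.

## 6. Conclusions

Under (H1) and (H2), three correctly distributed paths estimate the mean of a nonlinear lattice Markov chain with an MSE bounded independently of volume and step size. The stepwise pair of [1] has error of order $\min\{V,1/\tau\}$ when that quantity is large. With skewed noise, the best pair reduces this to its logarithm and no further.

The proofs use a fixed time horizon and rates bounded away from zero along the deterministic trajectory. Networks with initially absent reactants, and bounds uniform over long times, are not covered.
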